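\documentclass[letterpaper,10pt,journal,twoside]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\tA}{\tilde{A}}
\newcommand{\Miid}{M_d^{\mathrm{iid}}}

\begin{document}

\title{Spanning-Tree Weight of Large Generic\\ Quantum Systems: An Elementary Analysis\\ of the Gaussian Surrogate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\markboth{Preprint, January 2027}{Spanning-Tree Weight of Large Generic Quantum Systems}
\maketitle

\begin{abstract}
Chambrion and Mendico estimate the control time of a generic $d$-level quantum system through the weight of a minimum spanning tree (MST). Their main theorem states that, when the couplings are replaced by independent Gaussians, this weight is of order $d^{3/2}/\sqrt{v_d\ln d}$ in probability, where $v_d>0$ is the variance of the drift spectrum. We give a short, self-contained proof whose main computation is a geometric series. It uses no extreme-value theory, no connectivity threshold and no moments of maxima. It also shows that the weight, divided by this scale, tends to $1$ in $L^1$. As a complement, we obtain the same order of magnitude in the exact Haar model for every nonconstant spectrum, and the same limit under a fourth-moment condition on the spectrum.
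\end{abstract}

\section{Introduction}

\IEEEPARstart{H}{ow} much does it cost to connect all the levels of a large quantum system through their strongest couplings? For a single-input bilinear system with unbounded controls, this cost is the weight of a minimum spanning tree (MST), and under a non-resonance condition it bounds the state-to-state control time \cite{Flux}. When the control Hamiltonian has a Haar-distributed eigenbasis, a fixed path already shows that the bound vanishes for drift spectra $(k^a)_{k\ge1}$ with $a>3/2$ \cite{Rapid}. At $a=3/2$ the tree has to be adapted to the couplings.

Random MSTs with independent weights are classical when the distribution function is linear \cite{Frieze} or a power \cite{AvramBertsimas} near zero. The weights met here are reciprocal moduli of complex Gaussians. Their distribution function is flat at zero, and they lack the second moment required by the quantile bounds of \cite[Th.~4]{Ganesan}.

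We know of two earlier arguments for these weights. Chambrion and Mendico \cite[Th.~1]{Critical} found the order of the MST weight in an independent Gaussian surrogate. They locate the lightest edge by extreme-value theory \cite{Leadbetter}, and the heaviest edge of the tree by Kruskal's algorithm and the Erd\H{o}s--R\'enyi connectivity theorem \cite{ErdosRenyi}. Their two bounds differ by a factor $\sqrt2$. Vecer \cite[Th.~4]{Vecer} then found the sharp constant in the Haar model, for spectra that remain bounded after standardisation, and so settled the two conjectures of \cite{Critical}. His argument also applies to the surrogate and is the closest to ours. He joins each vertex to its cheapest predecessor, derives the asymptotics of an inverse moment of the maximum of $m$ exponentials by splitting an integral into three ranges, and sums over $m$. A separate count of light edges gives the lower bound.

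This letter shows that neither the random-graph theory nor the analysis of maxima is needed. We also join each vertex to a predecessor, but we accept any edge below a fixed level, and we keep the edges at vertex $1$ in reserve for the vertices that find none. The reserve is independent of the search, so its mean cost is a geometric series. The same level serves for the lower bound.

\emph{Contributions.} (i) We prove one inequality for the MST with i.i.d.\ nonnegative integrable weights. A single substitution in it gives \cite[Th.~1]{Critical}, together with the sharp constant (Section~\ref{SEC_surrogate}). This is the whole proof, and it relies on no cited result. (ii) As a complement, we treat the Haar model without the boundedness hypothesis of \cite[Th.~4]{Vecer}: the order of magnitude holds for every nonconstant spectrum, and the sharp constant holds under a Lyapunov condition (Section~\ref{SEC_haar}).

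\section{Problem Formulation}\label{SEC_problem}

Fix a nonconstant real sequence $(\lambda_k)_{k\ge1}$ and put
\[
\bar\lambda_d=\frac1d\sum_{k=1}^d\lambda_k,\qquad
v_d=\frac1d\sum_{k=1}^d(\lambda_k-\bar\lambda_d)^2 .
\]
Throughout, $d$ is large enough that $v_d>0$; otherwise the weights below are not defined. We write
\begin{equation}\label{EQ_scales}
\sigma_d^2=\frac{d\,v_d}{d^2-1},\qquad
\mu_d=\frac{d^{3/2}}{\sqrt{v_d\ln d}}\sim\frac{d-1}{\sigma_d\sqrt{\ln d}} .
\end{equation}
For $\lambda_k=k^{3/2}$, Riemann sums give $v_d/d^3\to\frac14-\frac4{25}=\frac9{100}$, so that
\begin{equation}\label{EQ_critical}
\mu_d\sqrt{\ln d}\to10/3 .
\end{equation}

\emph{The two models.} Let $A=\iu\,\mathrm{diag}(\lambda_1,\dots,\lambda_d)$ and $\tA=P^\dagger AP$, with $P$ Haar-distributed on $U(d)$. In the \emph{Haar model}, the edge $\{j,k\}$ of the complete graph on $\{1,\dots,d\}$ has weight $|\tA_{jk}|^{-1}$, and $M_d$ is the least total weight of a spanning tree. In the \emph{surrogate}, the entries $\tA_{jk}$, $j<k$, are replaced by independent variables $G_{jk}\sim\mathcal{CN}(0,\sigma_d^2)$, and the MST weight is written $\Miid$. The variables $|G_{jk}|^2/\sigma_d^2$ are thus independent exponentials of mean $1$.

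For positive random variables $Y_d$, the notation $Y_d\asymp_\Prob\mu_d$ means that $Y_d/\mu_d$ and $\mu_d/Y_d$ are both bounded in probability. This is written $\Omega_\Prob(\mu_d)\le Y_d\le O_\Prob(\mu_d)$ in \cite{Critical}.

\emph{Link with control.} Suppose that $P$ diagonalises $B\in\mathfrak{u}(d)$ and that the eigenvalues of $B$ are rationally independent. Then the state-to-state control time of $\dot\psi=(A+uB)\psi$, with unbounded real $u$, is at most $\frac\pi2M_d$; see \cite{Flux} and \cite[Prop.~1]{Critical}. This fact motivates the problem and is not used below.

\section{The Gaussian Surrogate}\label{SEC_surrogate}

We compare the MST with a tree whose $d-1$ edges all have the same weight $w$.

\begin{proposition}\label{PRO_level}
Give the edges of the complete graph on $d\ge2$ vertices i.i.d.\ weights $W_{jk}\ge0$, with distribution function $F$ and finite mean $\E W$. Let $M$ be the MST weight. For every $w>0$ with $p=F(w)>0$,
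\begin{equation}\label{EQ_level}
\E\,|M-(d-1)w|\le\frac{\E W}{p}+\binom d2\int_0^wF(x)\,dx .
\end{equation}
\end{proposition}

\begin{IEEEproof}
Join each vertex $k\ge2$ to some $j$ with $1<j<k$ and $W_{jk}\le w$. If there is no such $j$, call $k$ \emph{stranded} and join it to vertex $1$. Each $k\ge2$ is joined to a smaller vertex, so this is a spanning tree, and
\[
M-(d-1)w\le\sum_{k\text{ stranded}}W_{1k} .
\]
Vertex $k$ is stranded with probability $(1-p)^{k-2}$, independently of $W_{1k}$. Hence the right-hand side has mean at most $\E W\sum_{k\ge2}(1-p)^{k-2}=\E W/p$. In the other direction,
\[
(d-1)w-M=\sum_{e\in\mathrm{MST}}(w-W_e)\le\sum_{j<k}(w-W_{jk})_+ ,
\]
and each term on the right has mean $\int_0^wF$. Both majorants are nonnegative, so their sum bounds $|M-(d-1)w|$.
\end{IEEEproof}

\begin{theorem}\label{THE_main}
For every nonconstant spectrum, $\Miid/\mu_d\to1$ in $L^1$ as $d\to\infty$. In particular,
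\[
\Miid\asymp_\Prob d^{3/2}/\sqrt{v_d\ln d},
\]
and for $\lambda_k=k^{3/2}$ one has $\Miid\sqrt{\ln d}\to10/3$ in $L^1$.
\end{theorem}

\begin{IEEEproof}
The weights $\sigma_d/|G_{jk}|$ have mean $\Gamma(\frac12)=\sqrt\pi$ and distribution function $F(x)=e^{-1/x^2}$. Since $F(x)=x^3F'(x)/2$, we have $\int_0^wF\le w^3p/2$. Dividing \eqref{EQ_level} by $(d-1)w$ gives
\[
\E\,\Big|\frac{\sigma_d\Miid}{(d-1)w}-1\Big|\le\frac{\sqrt\pi}{(d-1)\,p\,w}+\frac{d\,p\,w^2}{4} .
\]
Take $p=(\ln d)^{3/4}/d$, so that $w=(-\ln p)^{-1/2}\sim(\ln d)^{-1/2}$. Both terms on the right are $O((\ln d)^{-1/4})$, and $(d-1)w/\sigma_d\sim\mu_d$ by \eqref{EQ_scales}. The remaining claims follow from Markov's inequality and \eqref{EQ_critical}.
\end{IEEEproof}

Theorem~\ref{THE_main} contains both assertions of \cite[Th.~1]{Critical}. Nothing in the rest of the letter is needed for it.

\emph{Origin of the ingredients.} Trees in which each vertex chooses a predecessor were applied to this problem in \cite[Sec.~3]{Vecer}. Our lower bound is an integrated form of the edge count in \cite[Sec.~4]{Vecer}, and bounding selected terms by the sum of all positive parts is a standard device \cite{LaiRobbins}. What we add is the independent reserve at vertex $1$, which replaces \cite[Lemma~8]{Vecer} by a geometric series, and the use of one level for both bounds.

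\emph{The order of magnitude alone.} If the constant is not wanted, one can even avoid integration, by the textbook common-neighbour argument for dense random graphs (see \cite{Bollobas} for much finer results). Keep the weights $\sigma_d/|G_{jk}|$ and let $\ell=(\ln d)^{-1/2}$, so that $F(\ell/2)=d^{-4}$ and $F(2\ell)=d^{-1/4}$. The $d-2$ two-edge paths from $1$ to a given $k\ne1$ are edge-disjoint, and each has both weights at most $2\ell$ with probability $d^{-1/2}$. So, outside an event of probability at most $d^{-2}+d\,e^{-(d-2)/\sqrt d}$, all weights exceed $\ell/2$ and the edges of weight at most $2\ell$ contain a spanning tree. In that case $(d-1)\ell/2\le\sigma_d\Miid\le2(d-1)\ell$, which again gives \cite[Th.~1]{Critical}.

\section{The Exact Haar Model}\label{SEC_haar}

In the tree of Proposition~\ref{PRO_level}, each vertex inspects only its own column of the matrix. Correlations between columns therefore do not affect the mean weight of that tree, and this lets us pass to the Haar model.

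\begin{assumption}[Lyapunov condition \cite{Rapid}]\label{ASS_Lyapunov}
As $d\to\infty$, $\sum_{k=1}^d(\lambda_k-\bar\lambda_d)^4=o(d^2v_d^2)$.
\end{assumption}

This condition follows from its uncentred version \cite[Assumption~1]{Critical}, by Minkowski's inequality. It also follows from the hypothesis $\max_{k\le d}|\lambda_k-\bar\lambda_d|=O(\sqrt{v_d})$ of \cite{Vecer}, and so it holds for $\lambda_k=k^{3/2}$. The spectrum $\lambda_k=\ln k$ satisfies Assumption~\ref{ASS_Lyapunov} but not that hypothesis.

\begin{theorem}\label{THE_haar}
For every nonconstant spectrum, $M_d\asymp_\Prob\mu_d$. Under Assumption~\ref{ASS_Lyapunov}, $M_d/\mu_d\to1$ in $L^1$.
\end{theorem}

The upper bound for arbitrary spectra is already in \cite[Sec.~3]{Vecer}. The column law and the negative-moment estimate used below come from \cite{Rapid} and \cite[Lemmas~6 and~7]{Vecer}, and we reprove them. The additional step is the lower bound \eqref{EQ_lower}, which requires no concentration.

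\begin{IEEEproof}
Put $n=d-1$, $Y_d=M_d/\mu_d$ and $a_k=(\tA_{jk})_{j\ne k}\in\C^n$.

\emph{Length of a column.} The first column of $P$ is a normalised complex Gaussian vector. We may thus write $q_j=|P_{j1}|^2=X_j/(X_1+\dots+X_d)$, with independent exponentials $X_j$ of mean $1$. This Dirichlet vector has moments
\[
\E(q_jq_k)^s=\frac{\Gamma(1+s)^2\,\Gamma(d)}{\Gamma(d+2s)},\qquad j\ne k,\quad s>-1 .
\]
Moreover,
\[
\|a_1\|^2=\sum_j\lambda_j^2q_j-\Big(\sum_j\lambda_jq_j\Big)^2=\sum_{j<k}(\lambda_j-\lambda_k)^2q_jq_k .
\]
Since $\sum_{j<k}(\lambda_j-\lambda_k)^2=d^2v_d$, the ratio $\rho_d=\|a_1\|^2/v_d$ is a convex combination of the almost surely positive variables $d^2q_jq_k$. Taking $s=1$, and then $s=-3/4$ with Jensen's inequality, gives
\begin{equation}\label{EQ_length}
\E\|a_1\|^2=n\sigma_d^2\le v_d,\qquad \sup_d\,\E\rho_d^{-3/4}<\infty .
\end{equation}

\emph{Direction of a column.} For fixed $V\in U(d)$, the matrices $\tA$ and $V^\dagger\tA V$ have the same law. Taking for $V$ the matrices that fix the $k$th basis vector shows that the law of $a_k$ is $U(n)$-invariant. Taking permutation matrices shows that it does not depend on $k$. So $a_k$, like $g\sim\mathcal{CN}(0,\sigma_d^2I_n)$, has a uniform direction independent of its length. For measurable $f\ge0$, positively homogeneous of degree $s\in\{-1,2\}$, it follows that
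\begin{equation}\label{EQ_transfer}
\E f(a_k)=\frac{\E\|a_1\|^s}{\E\|g\|^s}\,\E f(g).
\end{equation}

\emph{Upper bound.} Joining each vertex to its cheapest predecessor gives $M_d\le\sum_{k\ge2}\min_{j<k}|\tA_{jk}|^{-1}$. In the surrogate, the corresponding sum is at most the weight of the tree built in Proposition~\ref{PRO_level}. With $p$ and $w$ as in the proof of Theorem~\ref{THE_main}, its mean is therefore at most $(nw+\sqrt\pi/p)/\sigma_d\sim\mu_d$. Apply \eqref{EQ_transfer} with $s=-1$ to each term. Since $\E\|g\|^{-1}\ge(n\sigma_d^2)^{-1/2}\ge v_d^{-1/2}$, we obtain
\begin{equation}\label{EQ_upper}
\E Y_d\le(1+o(1))\,\E\rho_d^{-1/2},
\end{equation}
which is bounded by \eqref{EQ_length}.

\emph{Lower bound.} Root the MST at $1$. The edge from $k\ge2$ to its parent weighs at least $\|a_k\|_\infty^{-1}$. By convexity of $x\mapsto x^{-2}$,
\[
(M_d/n)^{-2}\le\frac1n\sum_{k=2}^d\|a_k\|_\infty^2 .
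\]
For $s=2$ the ratio in \eqref{EQ_transfer} equals $1$, by \eqref{EQ_length}. A union bound then gives
\[
\E\|a_k\|_\infty^2\le\sigma_d^2\int_0^\infty\min(1,ne^{-t})\,dt=\sigma_d^2(1+\ln n).
\]
Consequently,
\begin{equation}\label{EQ_lower}
\E Y_d^{-2}\le\mu_d^2\,\sigma_d^2\,(1+\ln n)/n^2=1+o(1).
\end{equation}
Markov's inequality, applied to \eqref{EQ_upper} and \eqref{EQ_lower}, proves the first claim.

\emph{The constant.} Let Assumption~\ref{ASS_Lyapunov} hold. Put $b_j=(\lambda_j-\bar\lambda_d)/\sqrt{v_d}$ and $S_r=\frac1d\sum_jb_j^rX_j$. The variables $S_0,S_1,S_2$ have means $1,0,1$, and their variances $d^{-1}$, $d^{-1}$, $d^{-2}\sum_jb_j^4$ tend to $0$. Hence $\rho_d=S_2/S_0-(S_1/S_0)^2\to1$ in probability. By \eqref{EQ_length}, $\rho_d^{-1/2}$ is uniformly integrable, so $\E\rho_d^{-1/2}\to1$. Now \eqref{EQ_upper} and \eqref{EQ_lower} show that $\E Y_d$ and $\E Y_d^{-1}$ are both at most $1+o(1)$. The Cauchy--Schwarz inequality yields
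\[
(\E|Y_d-1|)^2\le\E Y_d\cdot\E\big(Y_d+Y_d^{-1}-2\big)\to0 ,
\]
which is the second claim.
\end{IEEEproof}

\section{Conclusion}

The estimate of Chambrion and Mendico for the Gaussian surrogate follows, with its sharp constant, from one explicit tree and one choice of level in \eqref{EQ_level}. The law of a single column carries the order of magnitude over to the Haar model for every nonconstant spectrum, and the constant under Assumption~\ref{ASS_Lyapunov}. For $\lambda_k=k^{3/2}$ this recovers the limit $M_d\sqrt{\ln d}\to10/3$, predicted in \cite{Critical} and first proved in \cite{Vecer}. Our argument gives the leading term only. The $1/\ln d$ correction, derived heuristically in \cite{Critical} after the theorem, is established by finer methods in \cite[Cor.~3]{Vecer}.

\end{document}
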